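# Exact error correction in recurrent networks: a task-preserving transformation with a near-optimal tradeoff between noise, activity and synaptic cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** How robust to noise can a recurrent network be made without changing its input-output map? We answer this question for rectified linear networks, in the weak-noise limit and up to logarithmic factors. Let $E$ be the mean squared activity, and let $S$ be the mean squared Jacobian, the cost that synaptic balancing minimizes. Among networks of any size that compute exactly a given map, the least error variance is of order $1/(ES)$ for the low-pass filtered output and $1/(E\sqrt S)$ for the instantaneous output. One explicit transformation attains both limits. It replaces $N$ neurons by $O(N\log S)$ neurons and stores each variable as a spike count plus an analog remainder. The transformation uses a constant background current. Without such a current, or with any affine re-encoding of the state, the error is at least of order $1/E$ however strong the synapses are.

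## 1 Introduction

Networks that compute the same function can respond very differently to noise. Stock, Harvey, Ocko and Ganguli [1] asked how to use this freedom to make a circuit more robust. They required a method that applies to every task, ignores how the task was learned, and leaves performance intact. Their rule, synaptic balancing, rescales neurons to minimize a sensitivity $S$, and they define robustness as $S^{-1}$. This leaves the limit of the approach open. Rescaling reaches only a small part of the set of equivalent networks, and $S$ is a proxy for the error at the output.

Here we determine that limit for the output error itself, over equivalent networks of all sizes. At fixed activity, the best attainable robustness is proportional to $S$, up to logarithms.

Earlier work covers parts of this picture. Mullis and Roberts [2] found the least noise among similarity transforms of a linear filter at fixed dynamic range. Qian and Pehlevan [3] proved that activity times output noise is bounded below in linear memory networks, whatever the weights, and observed a similar tradeoff in trained nonlinear networks. Tightly balanced networks beat population averaging by fast negative feedback [4]. The mean-field theory of Kadmon, Timcheck and Ganguli [5] gives a variance inversely proportional to the feedback gain when a stimulus is encoded. Such feedback cannot remove noise that moves a stored variable to another valid value. Grid codes can suppress that noise [6], and they give fault-tolerant networks for Boolean formulas [7]. None of these works gives matching bounds for the exact implementation of a general nonlinear recurrent map.

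Our construction borrows fast error feedback from [4, 5]. From hybrid computation it borrows the idea of splitting a number into a restored digital count and an analog remainder [8, 9]. The difficulty is to combine these ideas with exactness. Every restoring force must vanish identically on all noiseless trajectories, although the state moves continuously between digital values. The neurons that apply these forces are as noisy as all the others.

### 1.1 Outline of this paper

In §2 we define the model and state the main theorem. In §3 we prove an error floor for homogeneous networks and affine codes. In §4 we prove the general lower bounds, and in §5 we construct networks that attain them. In §6 we express the result in terms of network size. Three lemmas from §5 are proved in the appendices.

## 2 Equivalent networks trade error against activity and sensitivity

### 2.1 Recurrent network model

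We measure time in membrane time constants and consider, for $0\le t\le T$,

$$
dx=\big(-x+J\phi(x)+W^{\rm in}u+\beta\big)\,dt+\varepsilon\,dB,\qquad y=W^{\rm out}x. \tag{1}
$$

Here $\phi(x)=\max(0,x)$, $\beta$ is a constant background current, and $B$ is a standard Brownian motion with one component per neuron. The initial state is a fixed parameter. We write $x,y$ for the noiseless trajectories and $x^\varepsilon,y^\varepsilon$ for the noisy ones.

A network is *homogeneous* if $\beta=0$ and $x(0)=0$, as in [1]. We fix an arbitrary homogeneous *target* network with $N$ neurons and mark its quantities with a superscript $0$. A network of any size is *equivalent* to the target if $y=y^0$ on $[0,T]$ for every bounded measurable input.

A *task* is a random input with $|u(t)|\le u_{\max}$. Brackets $\langle\cdot\rangle$ denote the average over the task, the noise and $t\in[0,T]$. We make two assumptions.

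**(T1) Target neurons do not linger at threshold.** The number $\nu$ of pairs $(i,t)$ with $x^0_i(t)=0$ satisfies $\mathbb E\nu^2<\infty$.

**(T2) The task has a graded feature that matters.** We can write $u=u_0+\vartheta v$, where $v$ is a fixed bounded waveform and $\vartheta$ is a bounded random number independent of $u_0$. The law of $\vartheta$ has a density bounded below by a positive constant on some interval $I$. With positive probability over $u_0$, the target output is not constant in $\vartheta\in I$.

For example, both hold for a perfect integrator whose input is a constant drawn uniformly from $[1,2]$. Throughout, $c>0$ and the constants implied by $\lesssim$ and $O(\cdot)$ depend only on the target, the task and $T$.

### 2.2 Measures of cost and error

A network is *regular* if, for almost every task input and almost every time, no $x_i(t)$ is zero. The Jacobian $A(t)=-\mathrm{Id}+J\,\mathrm{diag}\,\phi'(x(t))$ is then defined almost everywhere. The activity and the sensitivity of [1] are

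$$
E=\langle|x|^2\rangle,\qquad S=\langle\|A\|_F^2\rangle .
$$

Write $\bar f(t)=\int_0^te^{-(t-s)}f(s)\,ds$ for a signal seen through one downstream membrane. The instantaneous and filtered errors are

$$
V=\lim_{\varepsilon\to0}\frac{\langle|y^\varepsilon-y|^2\rangle}{\varepsilon^2},\qquad
\bar V=\lim_{\varepsilon\to0}\frac{\langle|\overline{y^\varepsilon}-\bar y|^2\rangle}{\varepsilon^2}.
$$

These limits exist for regular networks. By Gronwall's inequality and dominated convergence, $(x^\varepsilon-x)/\varepsilon$ tends in mean square to the solution of $d\,\delta x=A\,\delta x\,dt+dB$ with $\delta x(0)=0$. We use $\delta$ for such first-order variations throughout.

Let $\Phi(t,s)$ be the propagator of $A$. Put $H(t,s)=W^{\rm out}\Phi(t,s)$ and $\bar H(t,s)=\int_s^te^{-(t-r)}H(r,s)\,dr$. Then

$$
V=\Big\langle\int_0^t\|H(t,s)\|_F^2\,ds\Big\rangle,\qquad
\bar V=\Big\langle\int_0^t\|\bar H(t,s)\|_F^2\,ds\Big\rangle\le V. \tag{2}
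$$

### 2.3 The optimal tradeoff

**Theorem 1.** *Assume (T1) and (T2).*

*(a) Every regular network equivalent to the target satisfies*

$$
\bar V\gtrsim\frac1{E\,(1+S)},\qquad V\gtrsim\frac1{E\sqrt{1+S}}.
$$

*(b) For every $E_*>0$ and every sufficiently large $S_*$, there is a regular equivalent network with $O(N\log S_*)$ neurons, $E\le E_*$ and $S\le S_*$, such that*

$$
\bar V\lesssim\frac{(\log S_*)^{13}}{E_*S_*},\qquad V\lesssim\frac{(\log S_*)^{10}}{E_*\sqrt{S_*}}.
$$

The network in (b) is built from the target's weights and depends on the task only through $u_{\max}$ and $T$. It remains exactly equivalent on inputs larger than $u_{\max}$. We have not optimized the powers of the logarithm.

## 3 Homogeneous networks and affine codes share an error floor

Call a network an *affine code* if $x=Ux^0+x(0)$ for all inputs, where $U$ is a fixed matrix. This class includes rescaling, similarity transformations and replication of neurons. It also allows any added feedback that pulls activity back to the coding subspace.

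The proofs in this section and the next use Euler's identity for $\phi$:

$$
-x+J\phi(x)=Ax. \tag{3}
$$

**Proposition 1.** *If a regular equivalent network is homogeneous or is an affine code, then $V\ge\bar V\gtrsim1/E$.*

*Proof.* Let $\dot\zeta=A\zeta+W^{\rm in}u$ with $\zeta(0)=0$. This is the derivative of $x$ under $u\mapsto(1+\theta)u$ at $\theta=0$. In a homogeneous network, (3) gives $\zeta=x$.

Now scale the input only on $[0,s]$. For $t\ge s$, the derivative of $y(t)$ is $H(t,s)\zeta(s)$. This derivative depends only on the input-output map, so

$$
\bar H(t,s)\zeta(s)=\bar H^0(t,s)x^0(s).
$$

By Cauchy–Schwarz and (2),

$$
\Big\langle\int_0^t|\bar H^0(t,s)x^0(s)|\,ds\Big\rangle^2\le T\,\bar V\,\langle|\zeta|^2\rangle .
$$

The left side is positive, because $\partial_t\bar H^0(t,s)x^0(s)=y^0(s)$ at $t=s$, and $\langle|y^0|^2\rangle>0$ by (T2). This proves the homogeneous case.

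For an affine code, $\zeta=Ux^0$. Suppose the quadratic form $\langle(a\cdot x^0+a_0)^2\rangle$ vanishes at $(a,a_0)\in\mathbb R^{N+1}$. Continuity and $x^0(0)=0$ force $a_0=0$, so the form $\langle(a\cdot x^0)^2\rangle$ vanishes too. The second form is therefore bounded by a constant times the first. Summing over the rows of $U$ gives $\langle|\zeta|^2\rangle\lesssim E$. ∎

This extends the adjoint argument of [3] from linear to rectified networks. Beating the floor requires leaving both classes.

## 4 Low error requires high sensitivity

### 4.1 The filtered error

Noise along the input weights cannot be distinguished from input, so precision requires large input weights. Large input weights produce large activity unless strong recurrence cancels them. The resulting bound holds at every noise level and does not require equivalence.

**Proposition 2.** *For every regular network and every $\varepsilon>0$,*

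$$
\big\langle|\overline{y^\varepsilon}-\overline{y^0}|^2\big\rangle\gtrsim\frac{\varepsilon^2}{\varepsilon^2+E(1+S)}.
$$

*Proof.* Integrating the noiseless dynamics and using (3),

$$
W^{\rm in}\int_0^tu=x(t)-x(0)-\beta t-\int_0^tAx .
$$

Multiply by $\vartheta-\mathbb E\vartheta$ and average over the task. The terms containing $u_0$, $x(0)$ and $\beta$ drop out. With $v_1(t)=\int_0^tv$, Cauchy–Schwarz gives

$$
|W^{\rm in}v_1(t)|\lesssim\mathbb E|x(t)|+\sqrt{ES}.
$$

The matrices $\int_0^Tvv^\top$ and $\int_0^Tv_1v_1^\top$ have the same kernel, so the first is bounded by a constant times the second. Hence

$$
\Gamma^2:=\int_0^T|W^{\rm in}v|^2\,dt\lesssim E(1+S). \tag{4}
$$

We now use Le Cam's two-point method [10, Ch. 2]. Fix $u_0$. Let $Y(\vartheta)\in L^2[0,T]$ be the filtered target output, and let $\rho(\vartheta)$ be the noise average of $\|\overline{y^\varepsilon}-Y(\vartheta)\|^2$.

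Increasing $\vartheta$ by $\theta$ is the same as adding the drift $\theta W^{\rm in}v/\varepsilon$ to $B$. By the Cameron–Martin formula, this shift has relative entropy $\theta^2\Gamma^2/(2\varepsilon^2)$. If $\theta\Gamma\le\varepsilon$, Pinsker's inequality bounds the total variation distance between the two output laws by $1/2$. Integrating the two squared errors over the common part of these laws gives

$$
\rho(\vartheta)+\rho(\vartheta+\theta)\ge\tfrac14\|Y(\vartheta+\theta)-Y(\vartheta)\|^2 .
$$

Integrate over those $\vartheta$ for which both points lie in $I$, and average over $u_0$. The map $Y$ is Lipschitz and, with positive probability, nonconstant on $I$. Its derivative is therefore nonzero on a set of positive measure. By Fatou's lemma, the integrated right side is at least $c\theta^2$ for all $0<\theta\le\theta_0$, where $\theta_0$ depends only on the target and the task. Take $\theta=\min(\theta_0,\varepsilon/\Gamma)$, and use (4) and the lower bound on the density. ∎

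Letting $\varepsilon\to0$ proves the first inequality of Theorem 1(a).

### 4.2 The instantaneous error

Noise along the readout needs time to be removed. Since $W^{\rm out}=H(t,s)\Phi(t,s)^{-1}$,

$$
\|H(t,s)\|_F\ge\|W^{\rm out}\|_F\,\exp\Big(-\int_s^t\|A\|_F\Big).
$$

Let $h=\min(1,T/2)/\sqrt{1+S}$. The average of $\int_{t-h}^t\|A\|_F$ over the task and $t\in[h,T]$ is at most $2h\sqrt S\le2$. Restrict (2) to $t\ge h$ and $s\ge t-h$. Jensen's inequality then gives

$$
V\ge\tfrac12e^{-4}\,h\,\|W^{\rm out}\|_F^2 .
$$

Equivalence implies $\|W^{\rm out}\|_F^2\,E\ge\langle|y^0|^2\rangle>0$. This completes the proof of Theorem 1(a). ∎

## 5 A spike-counting transformation attains both limits

The construction has one large parameter, a frequency $\omega$. Set

$$
L=\log\omega,\qquad b=\omega L,\qquad K=\lceil\log_2(\omega T)\rceil .
$$

Spikes will occur at a rate of order $\omega$, errors will be corrected at rate $b$, and counts will have $K$ binary digits.

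### 5.1 Circuits can be built from self-correcting pairs of neurons

A *circuit* is a differential equation

$$
\dot q=F_0(q,u)+\sum_\ell c_\ell\,\phi(\ell(q)),
$$

where $F_0$ is affine and $\ell$ ranges over finitely many affine functions. We call each $\phi(\ell)$ a rectifier.

Fix $R>0$. Assign two neurons $x_i^\pm$ to each variable and two neurons $x_\ell^\pm$ to each rectifier. Define

$$
\begin{aligned}
\hat q_i&=\phi(x_i^+)-\phi(x_i^-)-R,\\
\hat F&=F_0(\hat q,u)+\textstyle\sum_\ell c_\ell\,\phi(x_\ell^+),\\
\chi_\ell&=\phi(x_\ell^+)-\phi(x_\ell^-)-\ell(\hat q).
\end{aligned}
$$

The following drifts have the form (1):

$$
\dot x_i^\pm=-x_i^\pm\pm(\hat q_i+R+\hat F_i),\qquad
\dot x_\ell^\pm=-x_\ell^\pm\pm\big(\ell(\hat q)+\nabla\ell\cdot\hat F-b\chi_\ell\big). \tag{5}
$$

With matching initial values, substitution shows that the noiseless solution is

$$
x_i^\pm=\pm(q_i+R),\qquad x_\ell^\pm=\pm\ell(q),\qquad\chi_\ell=0
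$$

for every input. The feedback $b\chi_\ell$ therefore acts only on errors.

**Lemma 1.** *Fix an input for which all $|q_i|<R$ and every $\ell(q(t))$ has finitely many zeros. Put $\delta q_i=\delta x_i^+$. Then $\delta q$ obeys the linearized circuit driven by unit white noises, with the variation of each rectifier replaced by*

$$
\mathbf 1_{\ell>0}\,(\nabla\ell\cdot\delta q+e_\ell).
$$

*The error $e_\ell$ starts at zero. Between sign changes of $\ell$ it solves*

$$
de_\ell=-(1+b)e_\ell\,dt+dM_\ell,
$$

*where $M_\ell$ is a Wiener integral with variance rate $1+|\nabla\ell|^2$. At each sign change, $e_\ell$ jumps by a centered Gaussian variable of variance at most one.*

The proof is in Appendix A. The jumps occur because a silent neuron accumulates noise that the network cannot observe.

One norm will control both output errors. Fix the input, and let $\|\cdot\|_2$ denote the root mean square over the noise. For a process $f$, define

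$$
\|f\|_\omega=\max\Big\{\omega\sup_{|\psi|\le1}\Big\|\int_0^T\psi f\,dt\Big\|_2,\ \Big(\omega\int_0^T\|f(t)\|_2^2\,dt\Big)^{1/2}\Big\},
$$

where $\psi$ ranges over deterministic functions. For a vector process, take the largest component. We use three properties, in which the kernels $k$ are deterministic.

- **(N1)** If $\|f(t)\|_2\lesssim\sum_{j=1}^me^{-c\omega|t-t_j|}$, then $\|f\|_\omega\lesssim m$. This covers any process of bounded variance supported on $m$ intervals of length $O(1/\omega)$. In particular, bounded variance alone gives $\|f\|_\omega\lesssim\omega$.
- **(N2)** If $f(t)=\int_0^tk(t,s)\cdot dB(s)$ with $|k|\lesssim e^{-c\omega(t-s)}$, then $\|f\|_\omega\lesssim1$.
- **(N3)** An integral operator with $\sup_t\int|k|\,ds\le C$ and $\sup_s\int|k|\,dt\le C$ increases the norm by at most the factor $C$. The same holds for multiplication by a deterministic function bounded by $C$.

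These follow from Minkowski's inequality, the Itô isometry, and Fubini's theorem with the Schur test, respectively. When $|\nabla\ell|\lesssim1$, Lemma 1 with (N1) and (N2) gives

$$
\|e_\ell\|_\omega\lesssim1+\#\{\text{sign changes of }\ell\}. \tag{6}
$$

If there are also only $O(1)$ sign changes in any interval of length $1/\omega$, then $e_\ell$ has bounded variance.

### 5.2 An exact integrator with a digital memory

We next build a circuit that integrates a scalar drive $\gamma(t)$. A prime denotes $\omega^{-1}d/dt$. We use the clipping functions

$$
\sigma(r)=\phi(r)-\phi(r-1),\qquad \mathrm{sat}(r)=\phi(r+1)-\phi(r-1)-1 .
$$

**Clock.** A coordinate $z$ bounces between soft walls at $\pm6$. A brake $a$, controlled by the remainder $w$ defined below, adjusts the period:

$$
\begin{aligned}
z'&=\mathrm{sat}(p)-\tfrac12\big[\sigma(z-5+a)-\sigma(z-5)\big],\\
p'&=\phi(-6-z)-\phi(z-6),\\
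a'&=\tfrac14\big[\sigma(\tfrac12-w/D)-a\big].
\end{aligned} \tag{7}
$$

Here $D$ is a large absolute constant, and initially $(z,p,a)=(2,-2,\frac12)$. Cycle $j=1,2,\dots$ begins at the $j$th downward passage through $z=2$, the first being at time zero. A cycle consists of a downward sweep, a *low window* $z<-2$, an upward sweep, and a *high window* $z>2$.

**Spikes.** Choose an even, continuous, piecewise linear function $\Lambda$, supported in $[-1,1]$, with

$$
\int\Lambda(z)\,dz=\tfrac12,\qquad\int\Lambda(z)\cosh z\,dz=0 .
$$

A linear combination of two centered tents of different widths will do. Set

$$
P'=\Lambda(z)-P,\qquad P(0)=0. \tag{8}
$$

The second condition on $\Lambda$ makes $P$ return exactly to zero after each sweep.

**Latches.** A standard two-phase counter records the cycle number. With $\lambda=100(K+2)$, a *latch* is a variable obeying

$$
h'=\sigma(\ell_{\rm set})-\sigma(\ell_{\rm reset})-\lambda\phi(h-1)+\lambda\phi(-h). \tag{9}
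$$

It is *on* in $(1,1+1/\lambda]$ and *off* in $[-1/\lambda,0)$.

For $0\le l<K+2$, a *high latch* $h_l$ stores bit $l$ of the cycle number. A *low latch* $\tilde h_l$ copies it, using

$$
\ell_{\rm set}=-z-3-10(1-h_l),\qquad\ell_{\rm reset}=-z-3-10h_l .
$$

For a residue $r$ modulo $2^m$, let $\Delta_r$ be the sum over $l<m$ of $\tilde h_l$ or $1-\tilde h_l$, according as bit $l$ of $r$ is $0$ or $1$. Thus $\Delta_r$ approximately counts mismatched bits. Every high latch is assigned a proper cyclic interval of residues $\{r_1,\dots,r_2\}$ and uses

$$
\ell_{\rm set}=z-3-10\Delta_{r_1-1},\qquad\ell_{\rm reset}=z-3-10\Delta_{r_2}.
$$

The interval for $h_l$ is $\{2^l,\dots,2^{l+1}-1\}$ modulo $2^{l+1}$. For each $0\le k<K$ we add four more high latches, called *gates*. With $Q=2^{k+2}$, their intervals modulo $2Q$ are as follows.

| Gate | Residues |
|---|---|
| $\mathrm{down}_k$ | $0$ |
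| $\mathrm{zero}_k$ | $2,\dots,Q-2$ |
| $\mathrm{up}_k$ | $Q$ |
| $\mathrm{one}_k$ | $Q+2,\dots,2Q-2$ |

We call $\mathrm{up}_k,\mathrm{down}_k$ the *flip gates* and $\mathrm{zero}_k,\mathrm{one}_k$ the *hold gates*. Initially $h_0=1+1/\lambda$ and every other latch equals $-1/\lambda$.

**Digits and remainder.** For a large absolute constant $G$, define the switch

$$
\mathrm{sw}(h,r)=\phi\big(G(2h-1)+r\big)-\phi\big(G(2h-1)\big).
$$

For $|r|<G$, it equals $r$ when $h$ is on and $0$ when $h$ is off. It also vanishes whenever $r=0$. Starting from $d_k=w=0$, let

$$
\begin{aligned}
I_k^+&=\mathrm{sw}(\mathrm{up}_k,P)+L\,\mathrm{sw}(\mathrm{one}_k,1-d_k),\\
I_k^-&=\mathrm{sw}(\mathrm{down}_k,P)+L\,\mathrm{sw}(\mathrm{zero}_k,d_k),\\
d_k'&=I_k^+-I_k^-,\qquad w'=\gamma-I_0^+-I_0^- .
\end{aligned} \tag{10}
$$

The equations for $d_0$ and $w$ share the same rectifiers. The stored value is

$$
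X=\frac{w+n}{\omega},\qquad n=\sum_{k<K}2^kd_k .
$$

**Lemma 2.** *The constants $G$ and $D$, and absolute constants $0<\gamma_-<\gamma_+$, can be chosen so that:*

1. *For every bounded measurable drive, $X(t)=\int_0^t\gamma$ on $[0,T]$.*
2. *If $\gamma(t)\in[\gamma_-,\gamma_+]$ throughout, then all variables are bounded by an absolute constant, and every rectifier argument has finitely many zeros.*

**Lemma 3.** *In the setting of Lemma 2(2), implement the circuit by (5), with $R$ larger than the bound on the variables. Let $\delta\gamma$ be the variation of the drive as computed by the network. Then*

$$
\Big\|\,\delta X(t)-\int_0^t\delta\gamma\,\Big\|_\omega\lesssim L^2 .
$$

The proofs are in Appendices B and C. Three facts explain Lemma 3. A mistimed spike changes $w$ and $n$ by opposite amounts, so it does not change $X$. A digit with large weight $2^k$ switches rarely, so by (6) it is correspondingly precise. Finally, an error in the size of a spike is returned to $w$ when the lowest digit is restored.

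### 5.3 Assembling the network

*Proof of Theorem 1(b).* Take $N+1$ integrators with stored values $X_0,\dots,X_N$. Drive the first with the constant $\gamma_0=(\gamma_-+\gamma_+)/2$. For $1\le i\le N$, set

$$
\hat x_i=\frac{X_i-X_0}{\mu},\qquad
\gamma_i=\gamma_0+\mu\big(-\hat x+J^0\phi(\hat x)+W^{{\rm in},0}u\big)_i .
$$

Here $\mu>0$ is a constant small enough that $\mu|\dot x_i^0|\le(\gamma_+-\gamma_-)/2$ for all inputs bounded by $u_{\max}$. Implement this circuit by (5).

*Equivalence and regularity.* By Lemma 2(1), $\hat x$ solves the target's equation with $\hat x(0)=0$. Hence $\hat x=x^0$ for every input. We read out $y=W^{{\rm out},0}\hat x$ from the neurons $x^+$ that store the digits and remainders. The offsets $R$ cancel in $X_i-X_0$, so this readout is linear. On the task, every drive lies in $[\gamma_-,\gamma_+]$. Lemma 2(2) and (T1) then show that the network is regular and that Lemma 1 applies.

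*Error.* The rectifiers $\phi(\hat x_i)$ have $|\nabla\ell|\lesssim1$, because $\sum_{k<K}4^k\lesssim\omega^2$. By (6), the vector $\eta$ of their errors satisfies $\|\eta\|_\omega\lesssim1+\nu$. Lemma 3 gives

$$
\delta\hat x(t)=\int_0^t\big(A^0\delta\hat x+J^0\eta\big)\,ds+r(t),\qquad\|r\|_\omega\lesssim L^2 .
$$

The solution is

$$
\delta\hat x(t)=r(t)+\int_0^t\Phi^0(t,s)\,(A^0r+J^0\eta)(s)\,ds .
$$

Both $\Phi^0$ and $A^0$ are bounded, so (N3) yields $\|\delta y\|_\omega\lesssim L^2+\nu$. The membrane filter is an admissible $\psi$ in the definition of the norm. Averaging over the task and using (T1),

$$
\bar V\lesssim L^4/\omega^2,\qquad V\lesssim L^4/\omega . \tag{11}
$$

*Cost.* There are $O(NL)$ neurons. Each circuit variable is $O(1)$ and each rectifier argument is $O(L)$. The coefficients in $F_0$ and $c_\ell$ are $O(b)$, and the entries of each $\nabla\ell$ are $O(1)$. By (5), every entry of $J$ is $O(Lb)$. Therefore

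$$
E\lesssim L^3,\qquad\max|J_{ij}|\lesssim\omega L^2,\qquad S\lesssim\omega^2L^6 . \tag{12}
$$

Choose $\omega=c\sqrt{S_*}/(\log S_*)^3$ with $c$ small enough that $S\le S_*$. Finally, rescale all neurons uniformly, as in [1]: multiply $W^{\rm in}$, $\beta$ and $x(0)$ by $\alpha>0$, and divide $W^{\rm out}$ by $\alpha$. This preserves the input-output map and $S$. It multiplies $E$ by $\alpha^2$ and divides both errors by $\alpha^2$. Taking $\alpha^2=cE_*/L^3$ with $c$ small gives the stated bounds. ∎

## 6 General recurrent computations admit superclassical precision

Averaging over $M$ neurons gives a root mean square error of order $M^{-1/2}$. Tight balance improves this to $M^{-1}$ for the encoding of a stimulus [4, 5]. In the weak-noise limit, the same improvement is available for the exact computation of any target satisfying our assumptions.

**Proposition 3.** *Consider regular equivalent networks with at most $M$ neurons, $E\le M$ and all $|J_{ij}|\le1$. Up to powers of $\log M$, the least attainable errors as $M\to\infty$ are*

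$$
\sqrt V=M^{-1},\qquad\sqrt{\bar V}=M^{-3/2}.
$$

*For homogeneous networks and affine codes, both errors are $\gtrsim M^{-1/2}$.*

*Proof.* The constraints give $S\le4M^2$. The lower bounds follow from Theorem 1(a) and Proposition 1.

For the upper bounds, take the network of §5.3 with $\omega=cM/(\log M)^3$, rescaled so that $E=1$. Replace each neuron by $m$ copies, where $m\asymp M/\log M$ is as large as the size limit allows. Divide $J$ and $W^{\rm out}$ by $m$. The result is equivalent and has $E=m\le M$. By (12), it has $|J_{ij}|\le1$ when $c$ is small. The average variation over the copies obeys the original linearized equation with noise variance $1/m$. Both errors are thus divided by $m$, and (11) gives the claim. ∎

## 7 Summary

We determined, up to logarithms, how much robustness to weak noise can be gained without changing what a rectified linear network computes. Within the homogeneous model, no change of weights or size takes the product of error and activity below a fixed floor. With a background current, that product can be made of order $1/S$ for the filtered output, and no smaller.

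The sensitivity is therefore a resource for error correction. At bounded activity, any sequence of equivalent networks whose error tends to zero must have $S\to\infty$. This is compatible with the simulations in [1], which compare rescalings of a single network.

The upper bound has three limitations. It takes $\varepsilon\to0$ at fixed $S$, and we have not quantified how weak the noise must be. Its constants depend on the target and on the horizon $T$. The network is also an explicit design, with instantaneous synapses and no sign constraints on the weights. Whether a local plasticity rule can approach the same limit remains open.

## Appendix A. Rectifier errors are corrected between sign changes

*Proof of Lemma 1.* Since $|q_i|<R$, the neuron $x_i^+$ is always active and $x_i^-$ is always silent. Hence $\delta\hat q=\delta q$, and (5) gives

$$
d\,\delta q=\delta\hat F\,dt+dB_q,
$$

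where $B_q$ collects the noises of the neurons $x_i^+$.

For a rectifier $\ell$, put $e^\pm=\pm\delta x_\ell^\pm-\nabla\ell\cdot\delta q$. Then

$$
e_\ell:=\delta\chi_\ell=\mathbf 1_{\ell>0}\,e^++\mathbf 1_{\ell<0}\,e^-,\qquad
\delta\phi(x_\ell^+)=\mathbf 1_{\ell>0}(\nabla\ell\cdot\delta q+e_\ell).
$$

In the equations for $e^\pm$, the terms containing $\delta\hat F$ cancel:

$$
de^\pm=-(e^\pm+b\,e_\ell)\,dt\pm dB_\ell^\pm-\nabla\ell\cdot dB_q .
$$

This is the stated equation while the sign of $\ell$ is constant. At a sign change, $e_\ell$ jumps by $\pm(e^+-e^-)$. That difference starts at zero and satisfies

$$
d(e^+-e^-)=-(e^+-e^-)\,dt+dB_\ell^++dB_\ell^- .
$$

Its variance is therefore at most one. ∎

## Appendix B. The integrator is exact

*Proof of Lemma 2.* Durations in this proof are in units of $1/\omega$. Steps 1–4 hold for every drive.

**Step 1: the clock.** We always have $a\in[0,1]$. The bracket in the first line of (7) therefore lies in $[0,1]$ and vanishes unless $4<z<6$.

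For $|z|\le6$, the momentum $p$ is constant. For $|z|>6$, the motion conserves

$$
\int_0^p\mathrm{sat}(r)\,dr+\tfrac12(|z|-6)^2=\tfrac32 .
$$

Each excursion beyond a wall thus reaches $|z|=6+\sqrt3<8$. It lasts a fixed time greater than $3$ and returns with $p=\pm2$ reversed.

It follows that $|z'|=1$ on $[-6,4]$ and $|z'|\ge\frac12$ on $[4,6]$. Cycles have bounded duration, and more than $16$ time units pass between the start of a cycle and its high window. For large $\omega$, fewer than $2^K$ cycles begin by time $T$.

**Step 2: the spikes.** The coordinate $z$ crosses $[-1,1]$ at unit speed, and $\int\Lambda(z)e^{\pm z}\,dz=0$. Solving (8) shows that $P=0$ whenever $|z|\ge1$. Integrating (8) then shows that $P$ has area $\frac12$ per sweep, and so area $1$ per cycle.

**Step 3: the latches.** The interval $[-1/\lambda,1+1/\lambda]$ is invariant under (9). An undriven latch remains on or off.

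Each set or reset argument has the form $\pm z-3-10\Delta$, where $\Delta$ is a sum of at most $K+2$ terms read from the other bank of latches. Always $10\Delta\ge-0.1$. High latches are therefore driven only when $z>2.9$, and low latches only when $z<-2.9$.

We proceed by induction over windows. When one bank is driven, the latches it reads are all on or off and have been undriven for at least $4$ time units. Consequently

$$
|10\Delta-10\cdot\#\{\text{mismatches}\}|\le0.1,\qquad
|10\Delta'|\le10(K+2)e^{-4\lambda}<\tfrac14 .
$$

If there is a mismatch, the argument stays negative, because $|z|<8$. Otherwise it crosses each of the levels $0$ and $1$ transversally, once in each direction, and exceeds $1$ for more than $3$ time units. The set and reset conditions of a latch cannot both hold. A latch that must change state therefore moves strictly monotonically through $[0,1]$ and finishes within the window.

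Thus the low window of cycle $j$ copies the bits of $j$. The high window then turns on exactly those high latches whose intervals contain $j+1$, and turns off the rest.

**Step 4: the digits.** We claim that $d_k'=P$ in cycles assigned to $\mathrm{up}_k$, that $d_k'=-P$ in cycles assigned to $\mathrm{down}_k$, and that $d_k'=0$ otherwise.

Along this proposed trajectory, $d_k$ equals bit $k$ of $\lfloor j/4\rfloor$ after the sweeps of cycle $j$. The quantities $|P|$, $|d_k|$ and $|1-d_k|$ have an absolute bound, and we take $G$ larger than it. A flip gate changes state only while $P=0$. A hold gate is on, or changing state, only while the second argument of its switch is zero. The proposed trajectory therefore solves (10), and it is the solution by uniqueness.

The count does not overflow, by Step 1. Hence $n'=P$ in cycles divisible by four, and $n'=0$ otherwise. In both cases

$$
n'=I_0^++I_0^- . \tag{13}
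$$

So $(w+n)'=\gamma$, which proves part 1. We also record that the two rectifier arguments in each switch always have the same sign as $2h-1$.

**Step 5: the remainder is bounded.** Let $\Pi_0$ and $\Pi_1$ be the cycle durations when $a$ is held at $0$ and at $1$. With $g(z)=\frac12[\sigma(z-4)-\sigma(z-5)]$,

$$
\Pi_1-\Pi_0=\int_4^6\Big(\frac1{1-g}+\frac1{1+g}-2\Big)\,dz>0 .
$$

Choose $1/(4\Pi_1)<\gamma_-<\gamma_+<1/(4\Pi_0)$. A cycle during which $a\le\kappa$ lasts $\Pi_0+O(\kappa)$, and one during which $a\ge1-\kappa$ lasts $\Pi_1+O(\kappa)$. Over four complete cycles, $n$ increases by one. Fix $\kappa>0$ so small that $w$ decreases over any four consecutive cycles of the first kind and increases over any four of the second kind.

While $w\ge(1-\kappa)D/2$, we have $\sigma(\frac12-w/D)\le\kappa/2$. Then $a\le\kappa$ after a time that depends only on $\kappa$. Since $|w'|$ is bounded,

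$$
w\le(1-\kappa)D/2+O(1),
$$

with the last term independent of $D$. The lower bound is symmetric. For large $D$ we obtain $|w|<D/2$. All other variables were bounded in Steps 1–4.

**Step 6: rectifier arguments have finitely many zeros.** By Step 5, $\frac12-w/D$ stays in $(0,1)$. The arguments $z-5+a$ and $z-6+a$ can vanish only for $z\in[4,6]$, where $|z'|\ge\frac12>|a'|$. The arguments that involve only $z$ or only $p$ cross zero transversally, by Step 1. Latches and switches were treated in Steps 3 and 4. This proves part 2. ∎

## Appendix C. The integrator suppresses noise

*Proof of Lemma 3.* We return to the time $t$, with dots for derivatives. The input is fixed, so all noiseless trajectories and switching times are deterministic.

Call a gate *open* when $h>\frac12$. The two rectifiers in a switch are active together, so the variation of the gate cancels. By Lemma 1,

$$
\delta\,\mathrm{sw}(h,r)=\mathbf 1_{\rm open}\,(\delta r+e_1-e_2), \tag{14}
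$$

where $e_1,e_2$ are the errors of those two rectifiers.

Below, each $\eta$ denotes a sum of boundedly many terms $\mathbf 1_{\ell>0}e_\ell$ with bounded coefficients. The rectifiers involved belong to $\mathrm{sat}$, $\Lambda$ or the switches. They have $|\nabla\ell|\lesssim1$ and change sign $O(1)$ times per cycle. Every such $e_\ell$, and hence every $\eta$, has bounded variance.

**Step 1: separate the timing error.** While $|z|<2$, we have $\dot z=\pm\omega$, the function $\mathrm{sat}$ is saturated, and the brake's rectifiers are silent. On these intervals the timing error $\Theta=\delta z/\dot z$ satisfies

$$
d\Theta=\pm(\eta_z\,dt+\omega^{-1}dB_z).
$$

We will not need a bound on $\Theta$ itself. Define

$$
\tilde P=\delta P-\dot P\,\Theta,\qquad\tilde d_k=\delta d_k-\dot d_k\,\Theta .
$$

The functions $\dot P$ and $\dot d_k$ are Lipschitz, are $O(\omega)$, and vanish when $|z|\ge1$. Thus $\tilde P$ and $\tilde d_k$ are defined and continuous for all $t$.

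Linearizing (8) and differentiating (8) give, respectively,

$$
d\,\delta P=\omega\Big(\frac{d\Lambda}{dz}\,\delta z-\delta P+\eta_\Lambda\Big)dt+dB_P,\qquad
\ddot P=\omega\Big(\frac{d\Lambda}{dz}\,\dot z-\dot P\Big).
$$

The product rule then yields

$$
d\tilde P=-\omega\tilde P\,dt+\omega\eta_\Lambda\,dt+dB_P-\dot P\,d\Theta .
$$

By variation of constants, $\tilde P$ has bounded variance.

**Step 2: bound the digit errors.** Fix $k$, and let $\mathbf 1_{\rm hold}$ indicate that one of its hold gates is open. We have $\dot d_k=\omega(\mathbf 1_{\rm up}-\mathbf 1_{\rm down})P$ and $\mathbf 1_{\rm hold}\,\dot d_k=0$. Applying (14) to (10),

$$
\begin{aligned}
d\tilde d_k={}&-b\,\mathbf 1_{\rm hold}\,\tilde d_k\,dt+dB_{d_k}-\dot d_k\,d\Theta\\
&+\big[\omega(\mathbf 1_{\rm up}-\mathbf 1_{\rm down})\tilde P+\omega\eta_{\rm flip}+b\,\eta_{\rm hold}\big]\,dt .
\end{aligned} \tag{15}
$$

Every cycle congruent to $2$ modulo $4$ is a hold cycle for every digit. The propagator of (15) is therefore $O(e^{-c\omega(t-s)})$. We bound the forcing terms in turn.

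- The Brownian terms, including the one in $\dot d_k\,d\Theta$, have bounded intensity. They contribute $O(1)$ to $\|\tilde d_k\|_\omega$, by (N2).
- The flip gates are open on $O(\omega2^{-k})$ intervals of length $O(1/\omega)$. The terms containing $\tilde P$ and $\dot d_k\eta_z$ are supported there. They contribute $O(\omega2^{-k})$, by (N1) and (N3).
- The gates of digit $k$ change state $O(\omega2^{-k})$ times. The terms containing $\eta_{\rm flip}$ and $\eta_{\rm hold}$ contribute $O(L\omega2^{-k})$, by (6) and (N3).

Here we used $\omega2^{-k}\gtrsim1$. Altogether,

$$
\|\tilde d_k\|_\omega\lesssim L\,\omega\,2^{-k}. \tag{16}
$$

Variation of constants in (15) also gives the pointwise bound $\|\tilde d_k(t)\|_2\lesssim L$.

**Step 3: cancel the timing error.** Let $t_1<t_2<\cdots$ be the times at which a hold gate of digit $0$ closes. Let $\varsigma(t)$ start at $-1$ and change sign at each $t_j$.

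By the table of gates, only $\mathrm{up}_0$ and $\mathrm{one}_0$ can be open when $\varsigma=1$. Only $\mathrm{down}_0$ and $\mathrm{zero}_0$ can be open when $\varsigma=-1$. A closed switch has zero variation, by (14). Therefore

$$
\omega(\delta I_0^++\delta I_0^-)\,dt=\varsigma\,(d\,\delta d_0-dB_{d_0}).
$$

Insert this into the equation for $\delta w$ and integrate:

$$
\delta w(t)=\omega\int_0^t\delta\gamma-\varsigma(t)\,\delta d_0(t)+Z(t),
$$

where

$$
Z(t)=2\sum_{t_j\le t}(-1)^{j+1}\delta d_0(t_j)+B_w(t)+\int_0^t\varsigma\,dB_{d_0}.
$$

By (13), $\varsigma\,\dot d_0=\dot n$. The term $\dot n\,\Theta$ thus appears with opposite signs in $\delta w$ and $\delta n$, and

$$
\omega\Big(\delta X-\int_0^t\delta\gamma\Big)=\sum_{k<K}2^k\tilde d_k-\varsigma\,\tilde d_0+Z . \tag{17}
$$

**Step 4: bound the accumulated error.** We show that $Z$ has bounded variance. On the interval $(t_j-16/\omega,\,t_j)$, one hold gate of digit $0$ is open and its other three gates are closed. There $\delta d_0=\tilde d_0$, and

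$$
d\,\delta d_0=-b\,\big[\delta d_0\pm(e_1-e_2)\big]\,dt+dB_{d_0},\qquad
de_i=-(1+b)e_i\,dt+dM_i,
$$

with no jumps. Over a lag $r$, the propagator of this triangular system is $O((1+br)e^{-br})$.

Hence $\delta d_0(t_j)=\xi_j+\xi_j^*$. The first term is a Wiener integral over this interval, with variance $O(1/b)$. The second comes from the values at the start of the interval. Since $b=\omega\log\omega$,

$$
\|\xi_j^*\|_2\lesssim L\,(1+16L)\,e^{-16L}\lesssim L^2\omega^{-16}.
$$

There are $O(\omega)$ such intervals. They are disjoint, so the $\xi_j$ are independent and centered. The sum in $Z$ therefore has root mean square

$$
O\big(\sqrt{\omega/b}+L^2\omega^{-15}\big)=O(1).
$$

The two Brownian terms in $Z$ have variance at most $T$ each. By (N1), $\|Z\|_\omega\lesssim\omega$.

Combining this with (16) and (17),

$$
\Big\|\,\delta X-\int_0^t\delta\gamma\,\Big\|_\omega\lesssim\frac1\omega\Big(\sum_{k<K}2^k\cdot L\omega2^{-k}+\omega\Big)\lesssim KL\lesssim L^2 .
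$$

∎
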